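# A COMMUTATION PRINCIPLE FOR DIVERGENCES ON EUCLIDEAN JORDAN ALGEBRAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The commutation principle of Ramírez, Seeger, and Sossa is extended from the linear term $\langle a,x\rangle$ to terms $D(a,x)$ that obey a data processing inequality. Here $a$ is interior to the cone of squares of a Euclidean Jordan algebra, and $x$ ranges over an automorphism invariant subset of the closed cone. No continuity or convexity of $D$ is assumed. Under a nonflatness condition, every local extremum operator commutes with $a$. This condition is necessary and sufficient for the conclusion to hold in all unital subalgebras. The original principle follows from the case of the Hellinger divergence.

**Key words.** Euclidean Jordan algebra, operator commutation, spectral set, local extremum, divergence, data processing inequality

**AMS subject classifications.** 15A27, 17C20, 49J53, 81P17, 90C26

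## 1. Introduction.

Let $(\mathbb V,\circ,\langle\cdot,\cdot\rangle)$ be a Euclidean Jordan algebra (EJA) with unit $e$. Denote by $\mathbb V_+$ its cone of squares, by $\mathbb V_{++}$ the interior of this cone, and by $\mathcal K$ the identity component of its automorphism group. Put $L_xy=x\circ y$. Two elements $a,b$ *operator commute*, or simply *commute*, if $L_aL_b=L_bL_a$. Ramírez, Seeger, and Sossa [13, Theorem 2] proved the following result.

**THEOREM 1.** *Let $a\in\mathbb V$, let $\Omega$ be a spectral set, and let $\Phi$ be a spectral function. Every local extremum $b$ of $x\in\Omega\mapsto\langle a,x\rangle+\Phi(x)$ operator commutes with $a$.*

This theorem has been extended in two directions. In the first, $\langle a,x\rangle$ is replaced by a general function, and $b$ is shown to commute with a gradient [13, Theorem 7] or a subgradient [4, 9] of that function. Gowda and Jeong [5] weakened spectrality to automorphism invariance, and Gowda and Sossa [6] treated other transformation groups. When the objective depends nonlinearly on a datum $a$, these conclusions do not by themselves say that $b$ commutes with $a$.

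The second direction keeps the conclusion of Theorem 1 for particular nonlinear terms. Improving on [9], Massey, Rios, and Sossa [11] handled local extrema of $G(x-a)$ with $G$ spectral and strictly Schur-convex. For Hermitian matrices, Zhang and Fei [15] found the extreme values of the fidelity and the relative entropy on a unitary orbit. Nguyen, Nguyen, and Le [12] did so for the maximal $f$-divergences. In the positive definite case they also described the global optimizers, and showed that stationary points of certain resolvent kernels commute with $a$. These arguments use the particular form of the objective.

We show that one structural property can replace any such form. A *divergence* is a function $D:\mathbb V_{++}\times\mathbb V_+\to\mathbb R\cup\{+\infty\}$ that does not increase when the same channel acts on both arguments. It is *nonflat at $b$* if $D(\cdot,b)$ is nowhere locally constant on certain affine slices. Section 2 gives the precise definitions. The main result is the following.

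**THEOREM 2.** *Let $D$ be a divergence on an EJA $\mathbb V$, and let $a\in\mathbb V_{++}$. Let $\Omega\subseteq\mathbb V_+$ and $\Phi:\Omega\to\mathbb R$ be $\mathcal K$-invariant (for instance, spectral). Let $b$ be a local extremum of*
$$x\in\Omega\mapsto F(x)=D(a,x)+\Phi(x).\tag{1}$$
*Assume that $D$ is nonflat at $b$, or that the extremum is strict. Then $a$ and $b$ operator commute. More precisely:*

(a) *If $b$ is a local minimum, then $a$ and $b$ are similarly ordered, and $b$ minimizes $D(a,\cdot)$ on the whole orbit $\mathcal Kb$.*

(b) *If $b$ is a local maximum, then $a$ and $b$ are oppositely ordered, and $b$ maximizes $D(a,\cdot)$ on $\mathcal Kb$.*

Theorem 1, for arbitrary $a,b\in\mathbb V$, follows from the single case $D(a,x)=-\langle a^{1/2},x^{1/2}\rangle$ (Remark 13). Nonflatness holds for every divergence that is convex or real analytic in its first argument and reduces on commuting pairs to a Csiszár $f$-divergence with $f$ strictly convex and finite (Proposition 8). It is also necessary if the principle is to hold in all unital subalgebras (Theorem 12). The point $b$ may be singular, so rank constraints are allowed. Singular $a$ in (1) is not treated, and Theorem 2 does not subsume the gradient principles or the results of [11].

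Section 2 constructs a rotation along which all divergences decrease together. Section 3 proves Theorem 2, and section 4 gives applications.

## 2. Preliminary material on Jordan algebras and divergences.

Write $\tau(x)=\langle e,x\rangle$, $P(x)=2L_x^2-L_{x^2}$, and $(\sigma\otimes m)x=\langle m,x\rangle\sigma$. The *pseudoinverse* $x^\dagger$ is obtained by inverting the nonzero eigenvalues of $x$, and the idempotent $x\circ x^\dagger$ is the *support* of $x$. We use the following standard facts; see [3, Chapters II–IV] and [13, Theorem 5].

**(J1)** Two elements commute if and only if they are diagonal in a common Jordan frame. Hence commutation does not depend on the ambient subalgebra. The elements commuting with a given one form a unital subalgebra, which is therefore closed under square roots, pseudoinverses, and supports.

**(J2)** The cone $\mathbb V_+$ is self-dual. The map $P(x)$ is self-adjoint and preserves $\mathbb V_+$. One has $P(P(x)y)=P(x)P(y)P(x)$ and $\exp L_x=P(\exp(x/2))$. If $x,y$ are polynomials in one element, then $P(x)P(y)=P(x\circ y)$.

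**(J3)** An idempotent $\omega$ splits $\mathbb V$ into the eigenspaces $\mathbb V(\omega,1)$, $\mathbb V(\omega,\frac12)$, $\mathbb V(\omega,0)$ of $L_\omega$. The first and last are subalgebras. They annihilate each other, commute elementwise, and multiply the middle space into itself. An element of $\mathbb V_+$ lies in $\mathbb V(\omega,0)$ if and only if it is orthogonal to $\omega$.

**(J4)** For a subalgebra $\mathbb W$, let $\mathfrak k_{\mathbb W}$ be the span of the operators $[L_u,L_v]$ on $\mathbb V$ with $u,v\in\mathbb W$. These are skew-adjoint derivations. Let $\mathcal K_{\mathbb W}$ be the group generated by $\exp\mathfrak k_{\mathbb W}$. Then $\mathcal K_{\mathbb V}=\mathcal K$, and this group is compact. It acts on each simple ideal independently, and transitively on the ordered Jordan frames of that ideal.

The identity $\langle x,[L_u,L_v]y\rangle=\langle u,[L_x,L_y]v\rangle$ gives the criterion used in [5, 9]: for $x,y\in\mathbb W$,
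$$x\text{ and }y\text{ commute}\iff\langle x,\delta y\rangle=0\ \text{ for all }\delta\in\mathfrak k_{\mathbb W}.\tag{2}$$
In particular, orthogonal elements $x,y\in\mathbb V_+$ commute, because $t\mapsto\langle x,\exp(t\delta)y\rangle$ is minimal at $t=0$.

We call $a,b$ *similarly ordered* if $a=\sum\alpha_ic_i$ and $b=\sum\beta_ic_i$ in some Jordan frame, with $(\alpha_i-\alpha_j)(\beta_i-\beta_j)\ge0$ whenever $c_i,c_j$ lie in the same simple ideal. Reversing the inequality defines *oppositely ordered* pairs. In a simple algebra, being similarly ordered is the strong operator commutation of [4].

A unital subalgebra $\mathbb W$ is a direct sum of simple ideals $\mathbb W_j$ with units $e_j$. We write $w_j$ for the component of $w\in\mathbb W$ in $\mathbb W_j$. The *central* elements of $\mathbb W$, those commuting with all of $\mathbb W$, form the span of the $e_j$. By (2),
$$\mathbb W_0:=\{w\in\mathbb W:\tau(w_j)=0\text{ for all }j\}=\operatorname{span}\{\delta w:\delta\in\mathfrak k_{\mathbb W},\ w\in\mathbb W\}.\tag{3}$$
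Thus $\mathbb W_0$ can only shrink when $\mathbb W$ does.

### 2.1. Channels and divergences.

Let $\mathcal P$ be the smallest closed convex cone of linear maps on $\mathbb V$ that is stable under composition and contains $\mathcal K$, all $P(u)$, and all $\sigma\otimes m$ with $\sigma,m\in\mathbb V_+$. Its members preserve $\mathbb V_+$. A *channel* is a map $T\in\mathcal P$ with $T^*e=e$. Channels form a compact convex semigroup.

Write $(a,b)\succeq(p,q)$ if $(p,q)=(Ta,Tb)$ for some channel $T$. This relation is reflexive, transitive, and closed.

**DEFINITION 3.** A *divergence* is a function $D:\mathbb V_{++}\times\mathbb V_+\to\mathbb R\cup\{+\infty\}$ such that $D(a,b)\ge D(p,q)$ whenever both pairs lie in its domain and $(a,b)\succeq(p,q)$.

In particular, $D(\kappa a,\kappa b)=D(a,b)$ for $\kappa\in\mathcal K$. A function with this monotonicity on $\mathbb V_{++}^2$ becomes a divergence when extended by $+\infty$. For complex Hermitian matrices with the trace inner product, channels are completely positive and trace preserving. So Definition 3 follows from the usual data processing inequality. The comparison of pairs of matrices by such maps goes back at least to [1].

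**DEFINITION 4.** A divergence $D$ is *flat at* $b\in\mathbb V_+$ if there are a unital subalgebra $\mathbb W$ containing $b$ as a noncentral element, and a point $w\in\mathbb W$, such that $D(\cdot,b)$ is constant on a nonempty relatively open subset of $(w+\mathbb W_0)\cap\mathbb V_{++}$. Otherwise $D$ is *nonflat at* $b$.

### 2.2. A rotation along which all divergences decrease.

The next lemma is the algebraic core of the paper. Its hypothesis will arise as a first-order optimality condition on the set of channels.

**LEMMA 5.** *Let $a\in\mathbb V_{++}$ and $b\in\mathbb V_+$. Let $\omega$ be the support of $b$, and put $\mathbb F=\mathbb V(\omega,1)$. Suppose that $A\in\mathbb V$ commutes with $a$, that $X\in\mathbb F$ commutes with $b$, and that*
$$\langle A,\sigma\rangle\langle m,a\rangle+\langle X,\sigma\rangle\langle m,b\rangle\le\tau(\sigma)\langle m,A\circ a+X\circ b\rangle\tag{4}$$
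*for all $\sigma,m\in\mathbb V_+$ such that $\sigma\in\mathbb F$ or $m\perp\mathbb F$. Then $A$ commutes with $b$.*

*Proof.* Put $g=P(a^{1/4})$, and decompose $n:=g^{-1}b^{1/2}=\sum\nu_ic_i$ in a Jordan frame. Set
$$\sigma_i=gc_i,\qquad m_i=g^{-1}c_i,\qquad J=\{i:\nu_i>0\}.$$
Then $\sigma_i,m_i\in\mathbb V_+$, $a^{1/2}=\sum\sigma_i$, and $b^{1/2}=\sum_{i\in J}\nu_i\sigma_i$. By (J3), $\sigma_i\in\mathbb F$ for $i\in J$. For $i\notin J$ one has $\langle m_i,b^{1/2}\rangle=0$, so $m_i\perp\mathbb F$.

Since $P(a^{1/2})=g^2$ and $P(b^{1/2})=gP(n)g$,
$$P(a^{1/2})m_i=\sigma_i,\qquad P(b^{1/2})m_i=\nu_i^2\sigma_i.$$
It follows that $\langle m_i,a\rangle=\tau(\sigma_i)$ and $\langle m_i,b\rangle=\nu_i^2\tau(\sigma_i)$. By (J1), $A\circ a=P(a^{1/2})A$ and $X\circ b=P(b^{1/2})X$. Therefore (4) with $m=m_i$ reads $\langle Y_i,\sigma\rangle\ge0$, where
$$Y_i=\langle Z_i,\sigma_i\rangle e-\tau(\sigma_i)Z_i,\qquad Z_i=A+\nu_i^2X.$$
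Note that $\langle Y_i,\sigma_i\rangle=0$ and $\tau(\sigma_i)>0$.

Let $i\notin J$. Then every $\sigma\in\mathbb V_+$ is allowed, so $Y_i\in\mathbb V_+$. Hence $\sigma_i$ commutes with $Y_i$, and so with $Z_i=A$. Consequently $A$ commutes with
$$y:=\sum_{i\in J}\sigma_i=a^{1/2}-\sum_{i\notin J}\sigma_i.$$
In the order of $\mathbb V_+$, the element $y$ lies between two positive multiples of $b^{1/2}$, so its support is $\omega$. Thus $A$ commutes with $\omega$, that is, $A\in\mathbb F\oplus\mathbb V(\omega,0)$.

Now let $i\in J$, and write $Y_i=Y'+Y''$ with $Y'\in\mathbb F$ and $Y''\in\mathbb V(\omega,0)$. Testing with $\sigma\in\mathbb F\cap\mathbb V_+$ gives $Y'\in\mathbb V_+$, and $Y'\perp\sigma_i$. So $\sigma_i$ commutes with $Y'$. It also commutes with $Y''$, by (J3). Hence
$$[L_A,L_{\sigma_i}]+\nu_i^2[L_X,L_{\sigma_i}]=0\qquad(i\in J).$$
Divide by $\nu_i$ and sum over $J$. As $X$ commutes with $b^{1/2}$, we find that $A$ commutes with $y':=\sum_{i\in J}\nu_i^{-1}\sigma_i=gn^\dagger$.

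Finally, put $w=(b^{1/2})^\dagger$ and $f=\sum_{i\in J}c_i$, so that $y=gf$. The equality $P(b^{1/2})w=b^{1/2}$ gives $P(n)gw=n$. Applying $P(n^\dagger)$ gives $P(f)gw=n^\dagger$. Therefore $P(y)w=gP(f)gw=y'$, and $w=P(y^\dagger)y'$. By (J1), $A$ commutes with $w$, and hence with $b$. ∎

For the rest of this subsection, fix noncommuting $a\in\mathbb V_{++}$ and $b\in\mathbb V_+$. Fix also a unital subalgebra $\mathbb W$ containing them in which the pair is *irreducible*: every element of $\mathbb W$ that commutes with both $a$ and $b$ is central. By (J1), the subalgebra generated by $e,a,b$ has this property. The idea parallels the reduction to totally noncommuting pairs in [11].

If $\dim\mathbb W_j>1$, then $a_j$ and $b_j$ are linearly independent. Otherwise $a_j$ would commute with $a$ and $b$. Then $a_j$ and $b_j$ would be multiples of $e_j$, and all of $\mathbb W_j$ would be central.

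Let $\omega$ be the support of $b$, and set
$$\mathbb F=\mathbb W(\omega,1),\qquad\mathbb F_0=\mathbb F\cap\mathbb W_0,\qquad\mathcal A=(a+\mathbb W_0)\times(b+\mathbb F_0).$$
Put $\rho_j=b_j/\tau(b_j)$ if $b_j\ne0$, and $\rho_j=e_j/\tau(e_j)$ otherwise.

Let $\mathcal C$ be the convex set of channels $T$ such that $T\mathbb F\subseteq\mathbb F$ and $Tw-w\in\mathbb W_0$ for all $w\in\mathbb W$. The second condition holds for every channel that maps each $\mathbb W_j$ into itself. For $z=(p,q)\in\mathcal A$, the set
$$R(z)=\{(Tp,Tq):T\in\mathcal C\}$$
is a convex subset of $\mathcal A$ containing $z$. Write $z\succ z'$ if $z'$ is interior to $R(z)$ relative to $\mathcal A$. This implies $z\succeq z'$.

**LEMMA 6.** *The relation $\succ$ is open in $\mathcal A\times\mathcal A$. Moreover, $(a,b)\succ(\bar p,b)$ for some $\bar p\in\mathbb V_{++}$ with $\bar p_j\in\operatorname{span}\{e_j,b_j\}$ for all $j$.*

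*Proof.* If $z\succ z'$, finitely many members of $\mathcal C$ map $z$ to the vertices of a full-dimensional simplex of $\mathcal A$ having $z'$ in its interior. This persists under small changes of $z$ and $z'$, which proves openness.

For the second claim we use channels $T=\sum_jT_j$. If $\dim\mathbb W_j=1$, take $T_j=e_j\otimes e_j/\tau(e_j)$. Otherwise choose an idempotent $d\in\mathbb W_j$ for which the matrix
$$\begin{pmatrix}\langle d,a\rangle&\langle e_j-d,a\rangle\\ \langle d,b\rangle&\langle e_j-d,b\rangle\end{pmatrix}$$
is invertible, as follows.

- If $b_j$ is singular in $\mathbb W_j$, take $d=\omega_j$, and put $\rho_j'=e_j/\tau(e_j)$.
- If $b_j$ is invertible in $\mathbb W_j$, take any $d$ not orthogonal to the nonzero element $\tau(b_j)a_j-\tau(a_j)b_j$, and put $\rho'_j=\rho_j$.

Let $T_j=\sigma\otimes d+\sigma'\otimes(e_j-d)$, where $\sigma\in\mathbb F\cap\mathbb W_j$ is near $\rho_j$, $\sigma'\in\mathbb W_j$ is near $\rho_j'$, and $\tau(\sigma)=\tau(\sigma')=1$. Then $\sigma,\sigma'\in\mathbb V_+$ and $T\in\mathcal C$.

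The map $(\sigma,\sigma')\mapsto(T_ja,T_jb)$ is an affine injection into the $j$th factor of $\mathcal A$. Its domain has the same dimension as that factor, so the map is open. At $(\rho_j,\rho_j')$ its value is $(\langle d,a\rangle\rho_j+\langle e_j-d,a\rangle\rho_j',\,b_j)$. This gives the required $\bar p$. ∎

**LEMMA 7.** *There is $\delta\in\mathfrak k_{\mathbb W}$ with $(a,b)\succ(a+\delta a,b)$. For some $\varepsilon>0$, the curve $a(t)=\exp(t\delta)a$ satisfies*
$$(a(s),b)\succ(a(t),b)\qquad\text{for }-\varepsilon<s<t<\varepsilon.\tag{5}$$
*If $D$ is a divergence that is nonflat at $b$, then $t\mapsto D(a(t),b)$ is strictly decreasing on $(-\varepsilon,\varepsilon)$.*

*Proof.* By Lemma 6, $R(a,b)$ has nonempty interior in $\mathcal A$. Suppose that this interior misses the affine subspace $(a+\mathfrak k_{\mathbb W}a)\times\{b\}$. Separation yields a nonzero pair $(A,X)\in\mathbb W_0\times\mathbb F_0$ such that $A\perp\mathfrak k_{\mathbb W}a$ and
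$$\langle A,Ta-a\rangle+\langle X,Tb-b\rangle\le0\qquad\text{for all }T\in\mathcal C.\tag{6}$$
By (2), $A$ commutes with $a$. For $\eta\in\mathfrak k_{\mathbb F}$ and real $t$, the map $\exp(t\eta)$ belongs to $\mathcal C$. Differentiating in (6) gives $\langle X,\eta b\rangle=0$. So $X$ commutes with $b$.

Fix $j$ and $\sigma,m\in\mathbb W_j\cap\mathbb V_+$ with $\sigma\in\mathbb F$ or $m\perp\mathbb F$. We derive (4) by testing (6) along a Jordan analogue of a Lindblad generator [10]. Put
$$\Lambda=L_m+2[L_\omega,L_m],\qquad S_t=\exp(-t\tau(\sigma)\Lambda)+t\,\sigma\otimes m\quad(t>0).$$
By (J3), $\Lambda x=m'\circ x$ for $x\in\mathbb F$, where $m'$ is the component of $m$ in $\mathbb F$. Hence $S_t$ preserves $\mathbb F$, as well as every ideal of $\mathbb W$. The Lie product formula and (J2) give $S_t\in\mathcal P$.

Since $\Lambda^*e=m$, we have $S_t^*e=e+O(t^2)$. So for small $t$ the element
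$$r=e-(1-t^{3/2})S_t^*e=t^{3/2}e+O(t^2)$$
lies in $\mathbb W\cap\mathbb V_+$. Therefore
$$T_t:=(1-t^{3/2})S_t+\sum_l\rho_l\otimes r_l=I+t\big(\sigma\otimes m-\tau(\sigma)\Lambda\big)+O(t^{3/2})$$
belongs to $\mathcal C$. Insert $T_t$ in (6), divide by $t$, and let $t\downarrow0$. The terms involving $[L_\omega,L_m]$ vanish by (2), and what remains is (4).

Lemma 5, applied in each $\mathbb W_j$, shows that $A$ commutes with $b$. By irreducibility $A$ is central. Since $A\in\mathbb W_0$, it follows that $A=0$.

If $b_j=0$, then $X_j=0$. If $b_j\neq0$, then (4) with $m=e_j$ shows that $\langle X_j,b_j\rangle\omega_j-\tau(b_j)X_j$ belongs to the cone of squares of $\mathbb F\cap\mathbb W_j$. This element is orthogonal to the interior point $b_j$ of that cone, so it vanishes. Thus $X_j$ is a multiple of $\omega_j$, and $\tau(X_j)=0$ forces $X_j=0$. Hence $(A,X)=0$, a contradiction. This proves the first claim.

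Put $z(t)=(a(t),b)\in\mathcal A$. As $s,t\to0$ with $s<t$, the point
$$z'=z(s)+\frac{z(t)-z(s)}{t-s}$$
tends to $(a+\delta a,b)$. By openness, $z(s)\succ z'$ for small $s,t$. Now $z(t)=(1-(t-s))z(s)+(t-s)z'$, so the convexity of $R(z(s))$ gives (5).

By (5), $D(a(t),b)$ is nonincreasing in $t$. Suppose that it takes the same value at $s<t$, and pick $u\in(s,t)$. By openness, $z(s)\succ(p,b)\succ z(t)$ for all $p\in a+\mathbb W_0$ near $a(u)$. Then $D(p,b)$ has that same value for all such $p$. Since $b$ is noncentral in $\mathbb W$, the divergence is flat at $b$. ∎

## 3. Proof of the commutation principle for divergences.

We begin with two tests for nonflatness.

**PROPOSITION 8.** *Let $D$ be a divergence and $b\in\mathbb V_+$. Then $D$ is nonflat at $b$ in each of the following cases:*

(a) *$D(\cdot,b)$ is constant on no nondegenerate segment of $\mathbb V_{++}$.*

(b) *$D(\cdot,b)$ is convex or real analytic on $\mathbb V_{++}$, and there is $f:[0,\infty)\to\mathbb R$, strictly convex on $(0,\infty)$, such that*
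$$D\Big(\sum\alpha_ic_i,\,b\Big)=\sum\tau(c_i)\,\alpha_i\,f(\beta_i/\alpha_i)\tag{7}$$
*for every spectral decomposition $b=\sum\beta_ic_i$ and all $\alpha_i>0$. In the convex case, $D(\cdot,b)$ is assumed finite.*

*Proof.* Case (a) is immediate, because $\mathbb W_0\ne\{0\}$ in Definition 4.

In case (b), suppose that $D$ is flat at $b$. Since $b$ is noncentral, it does not commute with all of $\mathbb W_0$. So the open set in Definition 4 contains a point $a$ that does not commute with $b$. Replace $\mathbb W$ by the subalgebra generated by $e,a,b$. By (3), $D(\cdot,b)$ is still constant near $a$ in $a+\mathbb W_0$.

Convexity or analyticity gives $D(p,b)\ge D(a,b)$ on all of $(a+\mathbb W_0)\cap\mathbb V_{++}$. Lemma 6 gives the reverse inequality for $p$ near $\bar p$. Thus $D(\cdot,b)$ is constant near $\bar p$ in $a+\mathbb W_0$.

Choose $j$ with $\dim\mathbb W_j>1$, so that $b_j\neq0$. In a Jordan frame of $\mathbb W_j$ diagonalizing $b_j$, take distinct members $d,d'$ with $b\circ d\ne0$. Put $h=d/\tau(d)-d'/\tau(d')\in\mathbb W_0$. The elements $\bar p,h,b$ are diagonal in a common Jordan frame of $\mathbb V$. The function $\alpha\mapsto\alpha f(\beta/\alpha)$ is strictly convex if $\beta>0$ and linear if $\beta=0$. By (7), $t\mapsto D(\bar p+th,b)$ is strictly convex near $0$, a contradiction. ∎

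We need one explicit divergence that is available in every EJA. The proof below adapts the variational method used for positive maps on von Neumann algebras (see [7]), together with Choi's inequality [2].

**LEMMA 9.** *The Hellinger function $H(a,b)=-\langle a^{1/2},b^{1/2}\rangle$ is a divergence, and it is nonflat at every $b\in\mathbb V_+$.*

*Proof.* Let $T$ be a channel with $Ta\in\mathbb V_{++}$. Replacing $b$ by $b+\epsilon a$ and letting $\epsilon\downarrow0$, we may assume $b,Tb\in\mathbb V_{++}$. Write $N_p(h)=\langle h,P(p^{1/2})h\rangle$.

For $h\in\mathbb V_{++}$, the identity $\langle x,P(h)x\rangle=\langle h,P(x)h\rangle$ gives
$$N_a(h)+N_b(h^{-1})+2H(a,b)=\|P(h^{1/2})a^{1/2}-P(h^{-1/2})b^{1/2}\|^2.$$
The right-hand side vanishes at $h=P(a^{-1/4})(P(a^{1/4})b^{1/2})^{1/2}$, because then $P(h)a^{1/2}=b^{1/2}$. Hence
$$-2H(a,b)=\min_{h\in\mathbb V_{++}}\{N_a(h)+N_b(h^{-1})\}.\tag{8}$$

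The map $S=T^*$ preserves $\mathbb V_+$ and fixes $e$. For $p\in\{a,b\}$ put $B=P((Tp)^{1/2})$. The map $B^{-1}TP(p^{1/2})S$ also preserves $\mathbb V_+$ and fixes $e$, so its spectral radius is at most $1$. It is similar to the self-adjoint map $B^{-1/2}TP(p^{1/2})SB^{-1/2}$. Therefore
$$N_p(Sh)\le N_{Tp}(h)\qquad\text{for all }h\in\mathbb V.\tag{9}$$

Let $h=\sum h_ic_i\in\mathbb V_{++}$ and $y=(Sh)^{-1}$. Since $P(e-ty)=I-2tL_y+t^2P(y)$,
$$S(h^{-1})-y=\sum h_i^{-1}P(e-h_iy)Sc_i\in\mathbb V_+.$$
Also, $N_b$ is nondecreasing on $\mathbb V_+$, because $N_b(x')-N_b(x)=\langle x'-x,P(b^{1/2})(x'+x)\rangle$. Together with (8) and (9), this gives
$$-2H(a,b)\le N_a(Sh)+N_b(S(h^{-1}))\le N_{Ta}(h)+N_{Tb}(h^{-1}).$$
Minimizing over $h$ yields $H(Ta,Tb)\le H(a,b)$.

Finally, $H(\cdot,b)$ is real analytic and satisfies (7) with $f(t)=-\sqrt t$. Proposition 8 applies. ∎

**LEMMA 10.** *Let $a\in\mathbb V_{++}$ and $b\in\mathbb V_+$ fail to be similarly ordered. Then there is $\delta\in\mathfrak k_{\mathbb V}$ such that, for all small $t>0$, the point $b(t)=\exp(-t\delta)b$ satisfies*
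$$(a,b)\succeq(a,b(t))\qquad\text{and}\qquad D(a,b)>D(a,b(t))$$
*for every divergence $D$ that is nonflat at $b$. If $a,b$ fail to be oppositely ordered, the same holds with both relations reversed.*

*Proof.* The pairs $(a,b(t))$ and $(\exp(t\delta)a,b)$ are images of each other under elements of $\mathcal K$. So we may rotate $a$ instead of $b$. If $a$ and $b$ do not commute, Lemma 7 gives both claims, with $\delta$ and $-\delta$ respectively.

Suppose now that $a=\sum\alpha_lc_l$ and $b=\sum\beta_lc_l$ in a common Jordan frame. There are $c_i,c_j$ in one simple ideal with $\beta_i>\beta_j$, and with $\alpha_i<\alpha_j$ for the first claim or $\alpha_i>\alpha_j$ for the second. By [3, Chapter IV], there is $v\in\mathbb V(c_i,\frac12)\cap\mathbb V(c_j,\frac12)$ with $v^2=c_i+c_j$. Put $u=c_i-c_j$, and let $\mathbb W$ be the subalgebra spanned by $v$ and the frame.

The derivation $\eta=[L_v,L_u]$ satisfies $\eta u=v$ and $\eta v=-u$, and it vanishes on the center of $\mathbb W$. The orbit $\mathcal K_{\mathbb W}a$ is therefore the circle
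$$p(\theta)=\frac{\alpha_i+\alpha_j}2(c_i+c_j)+\frac{|\alpha_i-\alpha_j|}2(u\cos\theta+v\sin\theta)+\sum_{l\ne i,j}\alpha_lc_l.$$
Here $a=p(\pi)$ for the first claim and $a=p(0)$ for the second. Moreover, $H(p(\theta),b)=C_0-C_1\cos\theta$ with $C_1>0$.

Let $0<\theta_0<\pi$. The pair $(p(\theta_0),b)$ is noncommuting and irreducible in $\mathbb W$. Lemma 7 provides a curve $p(\theta(t))$ with $\theta(\cdot)$ continuous and $\theta(0)=\theta_0$. By Lemmas 7 and 9, $H$ strictly decreases along this curve, so $\theta(\cdot)$ strictly decreases. Hence
$$(p(\theta'),b)\succeq(p(\theta),b)\qquad\text{and}\qquad D(p(\theta'),b)>D(p(\theta),b)\tag{10}$$
for all $\theta<\theta'$ near $\theta_0$.

By compactness and transitivity, (10) holds for $0<\theta<\theta'<\pi$. The first relation extends to the endpoints because $\succeq$ is closed. The second then extends by inserting two intermediate angles. Take $\delta=-\eta$ for the first claim and $\delta=\eta$ for the second. ∎

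**LEMMA 11.** *Let $D$ be a divergence, $a\in\mathbb V_{++}$, and $b\in\mathbb V_+$. If $a,b$ are similarly (respectively, oppositely) ordered, then $b$ minimizes (respectively, maximizes) $D(a,\cdot)$ on $\mathcal Kb$.*

*Proof.* Assume that $a,b$ are similarly ordered, and let $x\in\mathcal Kb$. The set $\{y\in\mathcal Kb:(a,x)\succeq(a,y)\}$ is nonempty and compact. Let $y$ minimize $H(a,\cdot)$ on it. By Lemmas 9 and 10, $a$ and $y$ are similarly ordered.

In each simple ideal, $b$ and $y$ have the same eigenvalues, and each is diagonal together with $a$ in a frame in which both eigenvalue lists are nonincreasing. By (J4), some $\kappa\in\mathcal K$ satisfies $\kappa a=a$ and $\kappa y=b$. Thus $D(a,x)\ge D(a,y)=D(a,b)$.

In the oppositely ordered case, maximize $H(a,\cdot)$ on $\{y\in\mathcal Kb:(a,y)\succeq(a,x)\}$ and argue in the same way. ∎

*Proof of Theorem 2.* Let $b$ be a local minimum of (1), and suppose that $a,b$ are not similarly ordered. The points $b(t)$ of Lemma 10 belong to $\Omega$, converge to $b$, and satisfy $\Phi(b(t))=\Phi(b)$.

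If $D$ is nonflat at $b$, then $F(b(t))<F(b)$, which is impossible. For any divergence one still has $F(b(t))\le F(b)$. Moreover $b(t)\ne b$, because $H(a,b(t))<H(a,b)$. This is impossible at a strict local minimum.

So $a,b$ are similarly ordered, and in particular they commute. Lemma 11 completes the proof of (a). Part (b) follows from the second halves of the same lemmas. ∎

The next theorem shows in what sense nonflatness is the exact hypothesis.

**THEOREM 12.** *For a divergence $D$ and $b\in\mathbb V_+$, the following are equivalent:*

(a) *$D$ is nonflat at $b$.*

(b) *Whenever $\mathbb W$ is a unital subalgebra containing $b$, $a\in\mathbb W\cap\mathbb V_{++}$, and $b$ is a local extremum of $D(a,\cdot)$ on $\mathcal K_{\mathbb W}b$, the elements $a$ and $b$ operator commute.*

*Proof.* Assume (a), and let $a\in\mathbb W\cap\mathbb V_{++}$ fail to commute with $b$. Apply Lemma 7 in the subalgebra generated by $e,a,b$. It gives $\delta\in\mathfrak k_{\mathbb W}$ such that $D(a,\exp(-t\delta)b)$ is strictly decreasing near $t=0$. So $b$ is not a local extremum.

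Conversely, let $D$ be flat at $b$, with $\mathbb W$ as in Definition 4. As in Proposition 8, the open set of constancy contains a point $a$ that does not commute with $b$. By (3), for small $\delta\in\mathfrak k_{\mathbb W}$,
$$D(a,\exp(\delta)b)=D(\exp(-\delta)a,b)=D(a,b).$$
The points $\exp(\delta)b$ fill a neighborhood of $b$ in its orbit. Hence (b) fails. ∎

*Remark* 13. Theorem 2 implies Theorem 1. Let $a,b$ be as in Theorem 1, and choose $t$ with $a+te,\,b+te\in\mathbb V_{++}$. On $\mathcal Kb$, the functions $\Phi$ and $\tau$ are constant, so
$$\langle a,x\rangle+\Phi(x)=-H\big((a+te)^2,(x+te)^2\big)+\text{constant}.$$
The map $x\mapsto(x+te)^2$ is a homeomorphism of $\mathcal Kb$ onto $\mathcal K(b+te)^2$. By Theorem 2 and Lemma 9, $(a+te)^2$ commutes with $(b+te)^2$. Taking square roots shows that $a$ commutes with $b$. The argument also covers the automorphism invariant data of [5].

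## 4. Applications.

Proposition 8(b) shows that each of the following divergences is nonflat at every point of $\mathbb V_+$. Theorem 2 therefore applies to all their local extrema on spectral sets, including sets defined by a rank bound.

(i) On any EJA, let $f:[0,\infty)\to\mathbb R$ be continuous and strictly convex. The *measured $f$-divergence* is
$$D(a,x)=\sup\sum_l\langle m_l,a\rangle\,f\!\left(\frac{\langle m_l,x\rangle}{\langle m_l,a\rangle}\right),$$
where the supremum runs over finite families of nonzero $m_l\in\mathbb V_+$ with sum $e$. It is finite and convex. It is a divergence because $\{T^*m_l\}$ is again such a family when $Ta\in\mathbb V_{++}$. Jensen's inequality gives (7).

(ii) On complex Hermitian matrices, let $f$ be continuous, operator convex, and not affine on $[0,\infty)$. The standard and the maximal $f$-divergences of $x$ relative to $a$ are jointly convex, obey the data processing inequality, and satisfy (7); see [8]. They include the Umegaki and Belavkin–Staszewski relative entropies.

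(iii) On complex Hermitian matrices, consider
$$D(a,x)=\operatorname{sign}(\alpha-1)\operatorname{tr}\big(x^{\alpha/2z}a^{(1-\alpha)/z}x^{\alpha/2z}\big)^z.$$
It obeys the data processing inequality if $0<\alpha<1$ and $z\ge\max\{\alpha,1-\alpha\}$, or if $\alpha>1$ and $\max\{\alpha/2,\alpha-1\}\le z\le\alpha$; see [14]. It is real analytic in $a$ and satisfies (7) with $f(t)=\operatorname{sign}(\alpha-1)t^\alpha$. Strictly increasing transformations preserve nonflatness, so the corresponding $\alpha$-$z$ Rényi divergences are covered as well.

*Remark* 14. Formula (7) alone does not suffice. Let $S\le\widehat S$ be the Umegaki and Belavkin–Staszewski relative entropies on positive definite pairs. They agree on commuting pairs but are not identical [8]. Choose a pair $(a,b)$ and a number $\gamma$ with $S(a,b)<\gamma<\widehat S(a,b)$. Then $D=\min\{\widehat S,\max\{S,\gamma\}\}$ defines a divergence that equals $S$ on commuting pairs. It is constant near the noncommuting pair $(a,b)$, so $b$ is a local extremum of $D(a,\cdot)$.

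The next result concerns stationary points. It turns commutation with a subgradient, which is the conclusion of [4, 9], into commutation of the two arguments.

**PROPOSITION 15.** *Let $D$ be a divergence that is nonflat at $b\in\mathbb V_+$, with $D(\cdot,b)$ finite and convex. If $a\in\mathbb V_{++}$ commutes with some subgradient of $D(\cdot,b)$ at $a$, then $a$ commutes with $b$.*

*Proof.* Let $A$ be such a subgradient, and suppose that $a,b$ do not commute. Let $\mathbb W$ be generated by $e,a,b$, and take $\delta$ from Lemma 7. By the convexity of $R(a,b)$, we may shrink $\delta$ so that $a+\delta a\in\mathbb V_{++}$. For small $h\in\mathbb W_0$, (2) gives
$$\langle A,h\rangle=\langle A,\delta a+h\rangle\le D(a+\delta a+h,b)-D(a,b)\le0.$$
Thus $A\perp\mathbb W_0$, and both inequalities are equalities. So $D$ is flat at $b$, a contradiction. ∎

If $D(\cdot,b)$ is also differentiable, then (2) shows that $a$ commutes with $b$ whenever the identity is a stationary point of $\kappa\mapsto D(a,\kappa b)$ on $\mathcal K$. This extends [12, Lemma 4.1] beyond the quadratic and resolvent kernels treated there.

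Finally, in a simple algebra the local minima of (1) can be read from a problem in $\mathbb R^r$. Let $\lambda(x)$ be the vector of eigenvalues of $x$ in nonincreasing order.

**PROPOSITION 16.** *Let $\mathbb V$ be simple of rank $r$, let $D$ be a divergence, and let $a=\sum\lambda_i(a)c_i\in\mathbb V_{++}$. Let $\Omega=\lambda^{-1}(Q)$ and $\Phi=g\circ\lambda$, with $Q\subseteq\mathbb R^r_+$ and $g:Q\to\mathbb R$ permutation invariant. Suppose that $D$ is nonflat at $b\in\Omega$. Then $b$ is a local minimum of (1) if and only if $a,b$ are similarly ordered and $\lambda(b)$ is a local minimum of*
$$\mu\in Q\mapsto\varphi(\mu)=D\Big(a,\sum\mu_ic_i\Big)+g(\mu).$$

*Proof.* By (J4), $\varphi$ does not depend on the frame chosen in $a=\sum\lambda_i(a)c_i$. If $b$ is a local minimum, Theorem 2 lets us choose this frame so that $b=\sum\lambda_i(b)c_i$. Restricting $F$ to the span of the frame shows that $\lambda(b)$ is a local minimum of $\varphi$.

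Conversely, Lemma 11 gives $F(x)\ge\varphi(\lambda(x))$ on $\Omega$, with equality when $a,x$ are similarly ordered. Since $\lambda$ is continuous, $F(x)\ge\varphi(\lambda(x))\ge\varphi(\lambda(b))=F(b)$ for all $x\in\Omega$ near $b$. ∎
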